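# Exponential Gaps Between SQ and CSQ in Distribution-Free Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a distribution-free agnostic learner can gain by querying the unlabeled marginal. Diakonikolas, Kane and Ren showed that disjunctions over $\{0,1\}^n$ have Statistical Query (SQ) complexity $2^{\tilde O(n^{1/3})}$, whereas Correlational Statistical Query (CSQ) algorithms need $2^{\Omega(n^{1/2})}$. These two bounds are quasi-polynomially related. We show that the gap between the models can be exponential. We construct an explicit class of disjunctions, on an explicit subset of $\{0,1\}^n$, with a polynomial-time agnostic SQ learner and agnostic CSQ complexity $2^{n^{1/2-o(1)}}$. The exponent $1/2$ is optimal. The same class has a polynomial-time CSQ learner under clean labels or Massart noise, so the gap is due to agnostic noise alone. We also give a gap of $\mathrm{poly}(n)$ versus $2^{\Omega(n)}$ for halfplanes on points with $n$-bit coordinates.

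## 1 Introduction

A Statistical Query (SQ) algorithm [Kea98] sees its data only through estimates of expectations. A Correlational Statistical Query (CSQ) algorithm [BF02] may estimate only correlations with the label, so it cannot ask directly where the examples lie. We compare the two in the agnostic model [KSS94].

**Definition 1.1 (Distribution-free agnostic learning).** Let $\mathcal C$ be a class of functions $X\to\{0,1\}$. For a distribution $D$ on $X\times\{0,1\}$, let $\mathrm{OPT}=\min_{f\in\mathcal C}\Pr_D[f(x)\ne y]$. An algorithm *agnostically learns* $\mathcal C$ to excess error $\epsilon$ if, for every $D$, with probability at least $2/3$ it outputs a hypothesis $h$ with $\Pr_D[h(x)\neq y]\le \mathrm{OPT}+\epsilon$.

The standard tool in this model is $L_1$-regression over a fixed set of features [KKMS08]. For disjunctions it needs $2^{\Omega(\sqrt n)}$ features [KS10]. Gollakota, Karmalkar and Klivans [GKK20] proved the same lower bound for CSQ algorithms and asked whether their bounds extend to SQ. They do not: Diakonikolas, Kane and Ren [DKR25] gave an SQ learner of complexity $2^{\tilde O(n^{1/3})}$, and Chen, Patel and Servedio [CPS26] obtained a similar running time.

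This is the only separation between the two models for agnostic learning that we know of in the literature. It exhibits SQ complexity $T$ against CSQ complexity roughly $2^{(\log T)^{3/2}}$. It therefore leaves open the possibility that CSQ lower bounds are still roughly correct.

> *If a class has a polynomial-time agnostic SQ learner, must its agnostic CSQ complexity be quasi-polynomial? Is this true at least for classes of disjunctions?*

We answer both questions negatively. The *complexity* of an algorithm making $Q$ queries of tolerance $\tau$ is $Q/\tau^2$. Labels have *Massart noise of rate* $\eta<1/2$ if some $f\in\mathcal C$ satisfies $\Pr[y\ne f(x)\mid x]\le\eta$ for all $x$.

**Theorem 1.2 (Main Result).** *For all sufficiently large $n$, there are an explicit set $X_n\subseteq\{0,1\}^n$ and an explicit class $\mathcal C_n$ of monotone disjunctions on $X_n$ with the following properties.*

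1. *$\mathcal C_n$ has an agnostic SQ learner with running time $\mathrm{poly}(n/\epsilon)$ and tolerance $\Omega(\epsilon^4)$.*
2. *Under Massart noise of rate $\eta$, and in particular under clean labels, a CSQ algorithm reaches error $\mathrm{OPT}+\epsilon$ with time and complexity $\mathrm{poly}(n,1/\epsilon,1/(1-2\eta))$.*
3. *Every CSQ algorithm that agnostically learns $\mathcal C_n$ to excess error $1/10$ has complexity at least $2^{n^{1/2-o(1)}}$.*

The exponent $1/2$ cannot be improved. Correlations with the monomials of degree $O(\sqrt n)$ approximately determine the error of every disjunction, so every class of disjunctions has CSQ complexity $2^{\tilde O(\sqrt n)}$ at constant excess error.

**Discussion.** The lower bound in Theorem 1.2 also holds for the number of fixed features needed to approximate $\mathcal C_n$ pointwise. It extends to approximate learning as well: error $\alpha\cdot\mathrm{OPT}+1/8$ requires CSQ complexity $2^{\Omega(\sqrt{n^{1-o(1)}/\alpha})}$. Both statements follow from Theorem 5.1.

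Item 2 distinguishes the result from separations inherited from noise-free learning. The class of all disjunctions has no polynomial CSQ learner even with clean labels [Fel11]. Patel's separation of SQ learning from dimension complexity [Pat26] also concerns a different obstacle, since every concept in $\mathcal C_n$ is a halfspace in $n$ dimensions.

Theorem 1.2 restricts both the domain and the class. Neither restriction can be dropped.

**Theorem 1.3.** *Let $\mathcal C$ be a class of monotone disjunctions on $X\subseteq\{0,1\}^n$. Suppose that $X=\{0,1\}^n$, or that $\mathcal C$ contains all monotone disjunctions. If $\mathcal C$ has agnostic SQ complexity at most $(n/\epsilon)^C$ for all $\epsilon$, then it has agnostic CSQ complexity $n^{O_C(\log n)}/\epsilon^2$.*

If terms of width three are allowed, the separation does hold on the whole cube (Corollary A.1).

The class $\mathcal C_n$ is built for the purpose. Our last result gives an even larger gap for a familiar class, although here CSQ algorithms already fail on clean labels.

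**Theorem 1.4 (Halfplanes).** *Halfplanes on the grid $[2^n]^2$ have an agnostic SQ learner with running time $\mathrm{poly}(n/\epsilon)$ and tolerance $\Omega(\epsilon)$. Their CSQ complexity at excess error $1/10$ is $2^{\Omega(n)}$.*

The lower bound in Theorem 1.4 is a variant of the discrepancy bound of Hatami, Hosseini and Lovett [HHL20]. We include a proof for completeness.

### 1.1 Technical Overview

**The concept class.** We want every distribution on which a concept is hard to reveal that concept through its marginal. Examples will be points and concepts will be lines. A concept equals $1$ off its line. On its line it computes a disjunction that is hard for CSQ algorithms and is determined by the slope. Since two lines share at most one point, few lines can have large mass once the heavy points are removed.

Sparse incidence patterns are known to give separations when the marginal is known to the learner [She08]. The difficulty here is that the learner has to find the heavy lines. Over a large finite field, SQ algorithms cannot do so [Fel17]. We therefore work over a polynomial ring, where one evaluation of the polynomials certifies that a point is off a line. This is the fingerprinting used for integer inner products in [CLV19]. It makes each concept a disjunction, and it makes the search possible.

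**SQ agnostic learner.** After removing heavy points, some evaluation point $z$ separates most pairs of examples. We recover the heavy lines one Taylor coefficient at $z$ at a time, in the manner of the prefix search of [GL89]. The search needs masses only up to a polynomial factor. Under Massart noise, correlational queries provide such estimates.

**CSQ lower bound.** We start from the pattern matrix of OR [She11], which also underlies [GKK20]. The main task is to show that placing the examples on a line does not help a correlational query. A Fourier transform in the intercept, as in [HHL20], reduces this to bounding the pattern matrix multiplied entrywise by a bilinear phase. If the bilinear form has high rank, the phase itself causes enough cancellation. If it has low rank, an error-locator argument, as in algebraic decoding, shows that the phase is independent of the bits read by the pattern matrix.

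**Organization.** Section 2 collects background. Section 3 defines $\mathcal C_n$, Section 4 gives the learner, and Section 5 proves the lower bound. Section 6 gives the learner for halfplanes. The remaining proofs are in the Appendix.

## 2 Preliminaries

**Notation.** We write $\mu$ for the marginal of $D$ on examples. Norms and inner products of functions on a finite set are taken under the uniform distribution. A kernel $K(u,w)$ acts by $(Kf)(w)=\mathbf E_u[K(u,w)f(u)]$, and $\|K\|$ is its operator norm.

**Definition 2.1 (SQ and CSQ).** A statistical query of tolerance $\tau$ specifies a function $\phi:X\times\{0,1\}\to[-1,1]$ and receives an arbitrary value within $\tau$ of $\mathbf E_D[\phi(x,y)]$. It is *correlational* if it has the form $(2y-1)\phi(x)$.

We use the following standard argument for lower bounds.

**Lemma 2.2.** *Let $\{D_L\}$ be a finite family of distributions such that every $\phi:X\to[-1,1]$ satisfies*
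$$\mathbf E_L\Big[\big(\mathbf E_{D_L}[(2y-1)\phi(x)]\big)^2\Big]\le\rho .$$
*Suppose a CSQ algorithm with $Q$ queries of tolerance $\tau$ reaches error $1/2-\gamma$ with probability at least $2/3$ on every $D_L$. Then $Q/\tau^2+1/(4\gamma^2)\ge 2/(3\rho)$.*

*Proof.* Fix the algorithm's randomness and answer every query with $0$. This fixes the queries and the output $h$. By Markov's inequality, some answer is invalid for at most a $Q\rho/\tau^2$ fraction of the $L$. Taking $\phi=2h-1$ shows that $h$ has error at most $1/2-\gamma$ for at most a $\rho/(4\gamma^2)$ fraction. Against the oracle that answers $0$ whenever this is valid, the success probability averaged over $L$ is at most the sum of these fractions. ∎

**Approximate degree.** We need the lower bound for OR in dual form.

**Fact 2.3** ([NS94]; see [BT22]). *For $0<\delta<1/2$ and $\ell\ge1$, there are an integer $d$ with $\sqrt{\delta\ell/2}\le d\le\ell$ and a function $\psi:\{0,1\}^\ell\to\mathbb R$, orthogonal to all polynomials of degree less than $d$, such that*
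$$\sum_s|\psi(s)|=1,\qquad \sum_s\psi(s)\,\mathrm{OR}(s)\ge \tfrac12-\delta .$$

Here $d$ is the least degree that approximates OR to error $1/2-\delta$, and $\psi$ comes from linear programming duality. To bound $d$, symmetrize the approximation. The result lies in $[-1/2,3/2]$ on $\{0,\dots,\ell\}$ and has derivative at least $2\delta$ somewhere in $[0,1]$. The discrete Markov inequality in [NS94] then gives $d^2\ge 2\delta\ell/(2\delta+2)$.

## 3 The Concept Class

**Parameters.** Let $q=2^{\lceil\sqrt{\log_2 n}\rceil}$, and let $v$ be the largest integer with $2q^{v+2}\le n$. We take $n$ large enough that $q\ge64$ and $v\ge1$. Set $t=q/16$ and $\ell=t^v$. Since $v\le\sqrt{\log_2n}$,
$$\ell\ \ge\ \frac{n}{2q^3\,16^v}\ =\ n\cdot2^{-O(\sqrt{\log n})}. \tag{1}$$

**Points and lines.** Let $\mathcal P_j$ be the space of polynomials in $\mathbb F_q[Z_1,\dots,Z_v]$ of degree less than $j$ in each variable. A *point* is a pair $(a,b)\in\mathcal P_{5t}\times\mathcal P_{10t}$. A *line* is a pair $L=(m,c)$ from the same set. The point lies on the line if $b=ma+c$.

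**Tags.** Let $B=\{2t,\dots,3t-1\}^v$, a set of $\ell$ exponent vectors. Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2^2$. For $a\in\mathcal P_{5t}$ and $j\in B$, let $\mathrm{tag}(a)_j$ be the image under $\pi$ of the coefficient of $Z^j$ in $a$. There are $4^\ell$ tags, and a uniform $a$ has a uniform tag.

Given tags $u$ and $w$, write $u_j=(u_{j,0},u_{j,1})$ and $w_j=(\sigma_j,\zeta_j)$. Define $G(u,w)\in\{0,1\}^B$ by
$$G(u,w)_j=u_{j,\sigma_j}\oplus\zeta_j .$$
For fixed $w$ and uniform $u$, the string $G(u,w)$ is uniform.

**Concepts.** The concept of the line $L=(m,c)$ is
$$f_L(a,b)=\mathbf 1[b\ne ma+c]\ \vee\ \mathrm{OR}\big(G(\mathrm{tag}(a),\mathrm{tag}(m))\big).$$

Encode a point $(a,b)$ by the following bits:

- $\mathbf 1[a(z)=\alpha,\ b(z)=\beta]$, for each $z\in\mathbb F_q^v$ and $\alpha,\beta\in\mathbb F_q$;
- $\mathbf 1[\mathrm{tag}(a)_j=\xi]$, for each $j\in B$ and $\xi\in\{0,1\}^2$.

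There are $q^{v+2}+4\ell\le n$ such bits, and we pad with zeros to length $n$. Let $X_n$ be the set of encodings and let $\mathcal C_n=\{f_L\}$. Since $10t\le q$, interpolation recovers a point from its encoding in polynomial time. We identify the two.

**Lemma 3.1.** *Every $f_L$ is a monotone disjunction on $X_n$.*

*Proof.* The polynomial $b-ma-c$ has degree less than $q$ in each variable, so it is nonzero exactly when it is nonzero at some $z\in\mathbb F_q^v$. Hence $\mathbf 1[b\ne ma+c]$ is the OR of the bits $(z,\alpha,\beta)$ with $\beta\ne m(z)\alpha+c(z)$. The second part of $f_L$ is the OR of the bits $(j,\xi)$ with $\xi_{\sigma_j}\ne\zeta_j$, where $(\sigma_j,\zeta_j)=\mathrm{tag}(m)_j$. ∎

## 4 Statistical Query Agnostic Learner

This section proves items 1 and 2 of Theorem 1.2 with a single algorithm. Apart from correlational queries, the algorithm uses only a coarse test of mass.

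A *$\kappa$-gap test* takes a set $A$, with polynomial-time membership, and a threshold $\theta$. If it accepts, then $\mu(A)\ge\theta/\kappa$. If it rejects, then $\mu(A)<\theta$.

**Theorem 4.1.** *Given a $\kappa$-gap test, Algorithm 1 agnostically learns $\mathcal C_n$ to excess error $\epsilon$ in time $\mathrm{poly}(n\kappa/\epsilon)$. Its thresholds and tolerances are $\Omega(\epsilon^4/\kappa^4)$.*

We first pass to one variable. The substitution $Z_i\mapsto Z^{(10t)^{i-1}}$ is a ring homomorphism and is injective on $\mathcal P_{10t}$. We may therefore view points and lines as pairs of univariate polynomials of degree less than $\Delta=(10t)^v\le n$, with the same incidences.

---

**Algorithm 1: Agnostic learning of $\mathcal C_n$**

**Input:** $\epsilon\in(0,1)$, a $\kappa$-gap test, and correlational queries to $D$.
**Output:** A hypothesis with error at most $\mathrm{OPT}+\epsilon$.

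1. Set $\theta_1=\epsilon/8$, $\theta_2=\theta_1^2/(4\kappa^2)$, $\theta_3=\epsilon\theta_2/(16\kappa)$ and $\tau=\epsilon\theta_3/(4\kappa)$. Let $\mathbb K$ be the smallest extension of $\mathbb F_q$ with $|\mathbb K|\ge\Delta/\theta_3$.
2. Starting from the empty string, extend prefixes one bit at a time. Keep a prefix if the test accepts the set of examples beginning with it, at threshold $\theta_3$. Let $H$ be the set of surviving strings of length $n$.
3. For each $z\in\mathbb K$:
   - (a) Partition the points outside $H$ into *cells* according to $(a(z),b(z))\in\mathbb K^2$. Let $R_z$ be the union of the cells that the test rejects at threshold $\theta_2$.
   - (b) Let $\mathcal L_0$ consist of the unique pair of residues modulo $1$. For $j=1,\dots,\Delta$, lift each pair in $\mathcal L_{j-1}$ in all $|\mathbb K|^2$ ways to a pair $(m,c)$ modulo $(Z-z)^j$. Put $(m,c)$ in $\mathcal L_j$ if the test accepts, at threshold $\theta_1$, the set
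   $$A_j(m,c)=\{(a,b)\in R_z:\ b\equiv ma+c \bmod (Z-z)^j\}.$$
   - (c) Record each pair in $\mathcal L_\Delta$ whose representatives of degree less than $\Delta$ form a line.
4. For each $p\in H$, estimate $\mathbf E[(2y-1)\mathbf 1[x=p]]$ with tolerance $\tau$. Label $p$ with $1$ if the estimate is nonnegative, and with $0$ otherwise.
5. The candidates are the constant $1$ and the concepts of the recorded lines, each modified on $H$ to use these labels. Return the candidate $h$ with the largest estimate of $\mathbf E[(2y-1)(2h(x)-1)]$, using tolerance $\tau$.

---

The analysis rests on two lemmas. The first says that Step 3(a) discards little mass for some $z$. The second says that the lists stay short for every $z$.

**Lemma 4.2.** *For some $z\in\mathbb K$, the mass outside $H\cup R_z$ is at most $\epsilon/8$.*

*Proof.* Every point outside $H$ has a rejected prefix, so its mass is less than $\theta_3$. Two distinct points lie in the same cell for fewer than $\Delta$ values of $z$. Considering two independent draws from $\mu$ gives
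$$\mathbf E_z\sum_{\text{cells }C}\mu(C)^2\ \le\ \theta_3+\Delta/|\mathbb K|\ \le\ 2\theta_3 .$$
Fix $z$ for which the sum is at most $2\theta_3$. Each accepted cell has mass at least $\theta_2/\kappa$. The accepted cells therefore have total mass at most $(\kappa/\theta_2)\cdot2\theta_3=\epsilon/8$. ∎

**Lemma 4.3.** *For every $z$ and every $j\geq 1$, we have $|\mathcal L_j|<2\kappa/\theta_1$.*

*Proof.* Take distinct pairs $(m,c),(m',c')\in\mathcal L_j$. We claim that $A_j(m,c)\cap A_j(m',c')$ lies in a single cell.

If $m=m'$, the intersection is empty. Otherwise, any two points $(a,b),(a',b')$ in it satisfy
$$(m-m')(a-a')\equiv0 \pmod{(Z-z)^j}.$$
Since $m-m'$ is nonzero in this ring, $a-a'$ is not a unit. Thus $a(z)=a'(z)$, and then $b(z)=m(z)a(z)+c(z)=b'(z)$. This proves the claim. The cells in $R_z$ were rejected, so each pairwise intersection has mass less than $\theta_2$.

Put $\beta=\theta_1/\kappa$. Every set in the list has mass at least $\beta$, and $\theta_2=\beta^2/4$. Suppose the list contained $k=\lceil2/\beta\rceil$ sets. Then $k\beta\in[2,3]$, and their union would have mass at least $k\beta-(k\beta)^2/8\ge3/2$. This is impossible. ∎

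*Proof of Theorem 4.1.* The prefixes of a given length kept in Step 2 define disjoint sets, so there are at most $\kappa/\theta_3$ of them. Together with Lemma 4.3 and $|\mathbb K|\le q\Delta/\theta_3$, this gives the running time.

Let $f_L$ be an optimal concept, and take $z$ from Lemma 4.2. There are two cases.

1. The points of $L$ in $R_z$ have mass at least $\theta_1$. Then every residue of $L$ passes its test in Step 3(b), so $L$ is recorded.
2. They have mass less than $\theta_1$. Then the points of $L$ outside $H$ have mass at most $\epsilon/4$. Since $f_L=1$ off $L$, the constant $1$ disagrees with $f_L$ outside $H$ on mass at most $\epsilon/4$.

At each point of $H$, the label chosen in Step 4 incurs at most $\tau$ more error than the better of the two labels. The total loss on $H$ is at most $|H|\tau\le\epsilon/4$. Some candidate therefore has error at most $\mathrm{OPT}+\epsilon/2$. Step 5 estimates each error to within $\tau/2$, so it loses at most a further $\tau\le\epsilon/4$. ∎

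*Proof of Theorem 1.2, items 1 and 2.* It remains to implement the test.

For item 1, estimate $\mu(A)$ with tolerance $\theta/4$, and accept if the estimate is at least $2\theta/3$. This is a $3$-gap test.

For item 2, let the labels have Massart noise with respect to $\bigvee_{i\in S}x_i$, and let $W(x)=\sum_{i\in S}x_i$. The quantity $2W(x)-1$ is at least $1$ on positive examples and equals $-1$ on negative examples. Hence
$$\mathbf E\big[(2y-1)(2W(x)-1)\mathbf 1_A(x)\big]\ \ge\ (1-2\eta)\,\mu(A).$$
Set $x_0=1$ and $\kappa_0=(2n+1)/(1-2\eta)$. Expanding $W$ gives
$$\mu(A)/\kappa_0\ \le\ \max_{0\le i\le n}\big|\mathbf E[(2y-1)\,x_i\,\mathbf 1_A(x)]\big|\ \le\ \mu(A).$$
Estimate this maximum using $n+1$ correlational queries of tolerance $\theta/(4\kappa_0)$. Accept if the estimate is at least $2\theta/(3\kappa_0)$. This is a $3\kappa_0$-gap test. ∎

## 5 CSQ Lower Bound

Item 3 of Theorem 1.2 follows from (1) and the next theorem, with $\delta=1/4$ and $\gamma=3/20$.

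**Theorem 5.1.** *Let $0<\delta<1/2$. Suppose a CSQ algorithm for $\mathcal C_n$ makes $Q$ queries of tolerance $\tau$ and, with probability at least $2/3$, reaches error $1/2-\gamma$ whenever $\mathrm{OPT}\le\delta$. Then*
$$\frac{Q}{\tau^2}+\frac1{4\gamma^2}\ \ge\ \frac23\cdot2^{\sqrt{\delta\ell/2}} .$$
*Moreover, any linear space of functions that approximates every concept in $\mathcal C_n$ pointwise to within $1/3$ has dimension at least $2^{\sqrt{\ell/24}}/256$.*

Take $\psi$ and $d$ from Fact 2.3, and define a kernel on tags by
$$K(u,w)=2^\ell\,\psi(G(u,w)).$$
Then $|K|\le2^\ell$, and $\mathbf E_u|K(u,w)|=1$ for every $w$. The first lemma is Sherstov's bound for pattern matrices.

**Lemma 5.2** ([She11]). $\|K\|\le2^{-d/2}$.

*Proof.* For $I\subseteq B$, let $\psi_I=\sum_s\psi(s)(-1)^{\sum_{j\in I}s_j}$. Then $|\psi_I|\le1$, and $\psi_I=0$ when $|I|<d$. Writing $\hat f$ for the Fourier coefficients of $f$ on the $2\ell$ bits of $u$,
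$$(Kf)(\sigma,\zeta)=\sum_{|I|\ge d}\psi_I\,(-1)^{\sum_{j\in I}\zeta_j}\,\hat f\big(\{(j,\sigma_j):j\in I\}\big).$$
Square this and average over $\zeta$, which removes the cross terms. A given Fourier coefficient arises from at most one $I$, and does so with probability $2^{-|I|}$ over $\sigma$. Thus $\|Kf\|^2\le2^{-d}\|f\|^2$. ∎

We now place this kernel on the lines. For a function $\phi$ on points, define
$$(T\phi)(m,c)=\mathbf E_{a\in\mathcal P_{5t}}\big[K(\mathrm{tag}(a),\mathrm{tag}(m))\,\phi(a,ma+c)\big].$$
We will show that $T$ obeys the same norm bound as $K$. The key step is the following algebraic lemma.

**Lemma 5.3.** *Let $\lambda:\mathcal P_{10t}\to\mathbb F_q$ be $\mathbb F_q$-linear, and let*
$$N=\{a\in\mathcal P_{5t}:\ \lambda(am)=0\text{ for all }m\in\mathcal P_{5t}\}.$$
*If $N$ has codimension $r<\ell$ in $\mathcal P_{5t}$, then the tag is uniformly distributed on every coset of $N$.*

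*Proof.* For $g\in\mathcal P_{2t}$, consider the conditions $Z^eg\in N$ for the $2^v$ corners $e\in\{0,3t\}^v$. They amount to at most $2^vr<2^v\ell=\dim\mathcal P_{2t}$ linear equations, so they have a solution $g\ne0$.

We claim that $Z^eg\in N$ for every $e\in\{0,\dots,3t\}^v$. Let $Z^f$ be a monomial of $\mathcal P_{5t}$. Define a corner $e'$ by setting $e'_i=3t$ if $e_i+f_i\ge3t$, and $e'_i=0$ otherwise. All entries of $f'=e+f-e'$ lie in $\{0,\dots,5t-1\}$. Therefore
$$\lambda(Z^eg\cdot Z^f)=\lambda(Z^{e'}g\cdot Z^{f'})=0,$$
which proves the claim.

Let $Z^{j_0}$ be the lexicographically leading monomial of $g$. For $j\in B$, the entries of $j-j_0$ lie in $\{1,\dots,3t-1\}$. So $N$ contains $Z^{j-j_0}g$, whose leading monomial is $Z^j$. The coefficients on $B$ of these $\ell$ polynomials form a triangular matrix with nonzero diagonal. Hence $N$ realizes every assignment of coefficients on $B$, and therefore every tag. Since the tag map is additive, it is uniform on each coset of $N$. ∎

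**Lemma 5.4.** $\|T\|\le2^{-d/2}$.

*Proof.* Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Expand
$$\phi(a,b)=\sum_\lambda\phi_\lambda(a)\,\chi(\lambda(b)),$$
where $\lambda$ ranges over the linear functionals on $\mathcal P_{10t}$. Then
$$(T\phi)(m,c)=\sum_\lambda\chi(\lambda(c))\,(K_\lambda\phi_\lambda)(m),\qquad K_\lambda(a,m)=K(\mathrm{tag}(a),\mathrm{tag}(m))\,\chi(\lambda(am)).$$
By Parseval's identity in $b$ and in $c$, it suffices to bound each $\|K_\lambda\|$. Fix $\lambda$, and define $N$ and its codimension $r$ as in Lemma 5.3.

*Case 1: $r\ge\ell$.* Let $M$ be the kernel $\chi(\lambda(am))$. Since $\mathbf E_m\,\chi(\lambda((a-a')m))=\mathbf 1[a-a'\in N]$, the operator $M^*M$ is $q^{-r}$ times the average over cosets of $N$. Thus $\|M\|=q^{-r/2}$.

Given $f$, let $f_u(a)=f(a)\mathbf 1[\mathrm{tag}(a)=u]$. Then
$$(K_\lambda f)(m)=\sum_uK(u,\mathrm{tag}(m))\,(Mf_u)(m).$$
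The $4^\ell$ functions $f_u$ are orthogonal, so $\sum_u\|f_u\|\le2^\ell\|f\|$. Using $q\ge64$ and $d\le\ell$, we get
$$\|K_\lambda\|\le 2^\ell\cdot q^{-\ell/2}\cdot2^\ell\le2^{-\ell}\le2^{-d/2}.$$

*Case 2: $r<\ell$.* For each $m$, the phase $\chi(\lambda(am))$ is constant as $a$ ranges over a coset $C$ of $N$. Call its value $\chi_C(m)$. Let $f^C(u)$ be the average of $f$ over the elements of $C$ with tag $u$. By Lemma 5.3,
$$(K_\lambda f)(m)=\mathbf E_C\big[\chi_C(m)\,(Kf^C)(\mathrm{tag}(m))\big].$$
The tag of $m$ is uniform. The triangle inequality, Lemma 5.2 and Jensen's inequality now give
$$\|K_\lambda f\|\le\mathbf E_C\|Kf^C\|\le2^{-d/2}\,\mathbf E_C\|f^C\|\le2^{-d/2}\|f\|. \qquad ∎$$

*Proof of Theorem 5.1.* For a line $L=(m,c)$, define $D_L$ as follows. Draw $a$ with probability $|K(\mathrm{tag}(a),\mathrm{tag}(m))|/|\mathcal P_{5t}|$. Output the point $(a,ma+c)$, with label $1$ if this value of $K$ is positive and label $0$ otherwise. By construction,
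$$\mathbf E_{D_L}[(2y-1)\phi(x)]=(T\phi)(L). \tag{2}$$

On the line $L$, the concept $f_L$ equals $\mathrm{OR}(G(\mathrm{tag}(a),\mathrm{tag}(m)))$. Hence
$$(Tf_L)(L)=\sum_s\psi(s)\,\mathrm{OR}(s)\ge\tfrac12-\delta .$$
Since $\sum_s\psi(s)=0$, the function $2f_L-1$ has correlation at least $1-2\delta$ with $2y-1$. So $\mathrm{OPT}\le\delta$ under every $D_L$. By (2) and Lemma 5.4, Lemma 2.2 applies with $\rho=2^{-d}$. This proves the first statement.

For the second statement, take $\delta=1/12$. Let $\phi_1,\dots,\phi_R$ be an orthonormal basis of the space, and let $p_L$ in the space be within $1/3$ of $f_L$. Then $\|p_L\|\le4/3$, and (2) gives $(Tp_L)(L)\ge5/12-1/3=1/12$. By Cauchy–Schwarz,
$$\sum_{i=1}^R(T\phi_i)(L)^2\ge1/256 .$$
Averaging over $L$ and applying Lemma 5.4 gives $R\,2^{-d}\ge1/256$. ∎

## 6 Agnostic Learning of Halfplanes

We turn to the upper bound in Theorem 1.4. Like the SQ learner of [DKR25], the algorithm repeatedly guesses a region on which the optimal concept is constant and removes it. The regions come from a search for a ham-sandwich cut, as in Willard's partition trees [Wil82].

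**Lemma 6.1.** *Let $U\subseteq[2^n]^2$ and $\tau\le\mu(U)/20$. With $O(n^2)$ queries of tolerance $\tau$, one can find at most four subsets of $U$, each of mass at least $\mu(U)/5$, such that every halfplane is constant on one of them.*

*Proof.* Write points as $(a,b)$. We first discretize the slopes. The order of the values $b-\sigma a$ over the grid changes only when $\sigma$ crosses a fraction whose numerator and denominator have absolute value less than $2^n$. These fractions lie in $(-2^n,2^n)$ and are more than $4^{-n}$ apart. So every halfplane on the grid, or its complement, has the form $\mathbf 1[b-\sigma a\ge c]$ with $c$ real and $\sigma$ in $\Gamma=\{j/4^n: j\in\mathbb Z,\ |j|\le8^n\}$.

We will use approximate medians. Let $g$ take values in a known arithmetic progression of length $2^{O(n)}$. Binary search for a sign change in the estimates of $\mu(A\cap\{g\le c\})-\mu(A\cap\{g>c\})$ takes $O(n)$ queries. It finds a value $c$ such that $A\cap\{g\le c\}$ and $A\cap\{g\ge c\}$ both have mass at least $(\mu(A)-\tau)/2$.

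Let $a_0$ be such a median of $a$ on $U$. Put $U^-=U\cap\{a\le a_0\}$ and $U^+=U\cap\{a\ge a_0\}$. For $\sigma\in\Gamma$, let $g_\sigma=b-\sigma(a-a_0)$, and let $c^-,c^+$ be medians of $g_\sigma$ on $U^-,U^+$. Call $\sigma$ *high* if $c^-\ge c^+$, and *low* otherwise.

Suppose $\sigma$ is high, and let $f=\mathbf 1[g_{\sigma'}\ge c]$ with $\sigma'\ge\sigma$. We have $g_{\sigma'}\ge g_\sigma$ on $U^-$ and $g_{\sigma'}\le g_\sigma$ on $U^+$.

- If $c\le c^-$, then $f=1$ on $U^-\cap\{g_\sigma\ge c^-\}$.
- If $c>c^-$, then $c>c^+$, and $f=0$ on $U^+\cap\{g_\sigma\le c^+\}$.

So two sets handle all slopes at least $\sigma$. Exchanging $U^-$ and $U^+$ shows that, if $\sigma$ is low, two sets handle all slopes at most $\sigma$. Each of these sets has mass at least $\mu(U)/4-\tau\ge\mu(U)/5$.

If the least element of $\Gamma$ is high, or the greatest is low, we are done. Otherwise, binary search over $\Gamma$ finds a low slope immediately followed by a high one. Their four sets handle all slopes in $\Gamma$. ∎

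*Proof of Theorem 1.4, upper bound.* Use tolerance $\epsilon/100$, and start with $U$ equal to the whole grid. Stop if the estimate of $\mu(U)$ is at most $\epsilon/3$. Otherwise apply Lemma 6.1, and branch over the at most eight choices of a set and a label for it. In each branch, remove the chosen set from $U$ and repeat.

The mass of $U$ shrinks by a factor of at least $5/4$ at each step. The tree therefore has depth $O(\log(1/\epsilon))$ and $\mathrm{poly}(1/\epsilon)$ leaves. Each leaf defines a hypothesis, which we set to $0$ on the final $U$. One of these hypotheses agrees with the optimal halfplane outside a set of mass at most $\epsilon/2$. Estimate the error of each and return the best. ∎

## 7 Conclusions and Open Problems

Queries to the marginal can reduce the complexity of distribution-free agnostic learning from exponential to polynomial. This happens even for a class of disjunctions that CSQ algorithms learn efficiently under Massart noise. Exponential lower bounds on agnostic CSQ complexity or approximate rank therefore do not, by themselves, imply any superpolynomial SQ lower bound.

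Our results do not give a faster learner for the class of all disjunctions, and they leave two further questions. First, can the $o(1)$ in Theorem 1.2 be removed? The loss comes from the rate and alphabet size of multivariate polynomial codes, so algebraic geometry codes are a natural candidate. Second, Theorem 1.3 and Corollary A.1 settle monotone disjunctions and 3-DNFs on the whole cube. Is an exponential gap possible there for a class of 2-DNFs?

# Appendix

## A Omitted Proofs from Section 1

*Proof of Theorem 1.3.* Define a family $\mathcal F$ of subsets of $[n]$ as follows. If $X=\{0,1\}^n$, let $\mathcal F$ consist of the variable sets of the concepts. Otherwise, let it consist of the supports of the points of $X$. Let $I$ be a largest set shattered by $\mathcal F$, and let $d=|I|$.

In either case, $X$ contains $2^d$ points realizing every pattern on $I$, on which $\mathcal C$ realizes every monotone disjunction of the variables in $I$. In the first case, take the strings supported on $I$. In the second, take one point for each pattern. Let $\mu$ be uniform on these points.

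We bound $d$ using the parity argument of [Fel12]. Let $k=\lceil\log_2n\rceil$, and suppose $d\ge k$. For each $k$-subset $S\subseteq I$, label the examples by the parity on $S$. The disjunction on $S$ has error $1/2-2^{-k}$. With $\epsilon=2^{-k-1}$, the learner must therefore reach error $1/2-\epsilon$.

The marginal is the same for all $S$, so each statistical query can be simulated by one correlational query. Distinct parities are orthonormal, so Lemma 2.2 applies with $\rho=1/\binom dk$. This gives
$$(d/k)^k\le\binom dk\le\frac32\Big((n2^{k+1})^C+4^k\Big),$$
and hence $d=O_C(\log n)$. The same bound is immediate if $d<k$.

By the Sauer–Shelah lemma, $|\mathcal F|\le(n+1)^d=n^{O_C(\log n)}$. In the first case, a CSQ learner can estimate the error of every concept. In the second, it can estimate $\mathbf E[(2y-1)\mathbf 1[x=p]]$ with tolerance $\epsilon/|X|$ for every $p\in X$, and label $p$ by the sign of the estimate. ∎

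**Corollary A.1.** *The three conclusions of Theorem 1.2 also hold for an explicit class of 3-DNF formulas on the whole Boolean cube.*

*Proof.* The encoding in Section 3 can be computed from the coefficients of $(a,b)$ by a fan-in-two circuit of size $n\cdot\mathrm{polylog}(n)$. Indeed, evaluating the polynomials one variable at a time takes $O(vq^{v+1})$ field operations, and each output bit then takes $O(\log q)$ gates.

Introduce a variable for each input and each gate. Call an assignment *consistent* if it respects every gate. Inconsistency is expressed by a 3-DNF. For each line $L$, take the OR of this formula with the disjunction $f_L$ of the output variables.

Consistent assignments correspond bijectively to points, so the lower bound carries over. All concepts equal $1$ on inconsistent assignments. The learner predicts $1$ there and excludes them from every tested set. The analysis in Section 4 is unchanged, since it needs only that the total mass of the points is at most $1$. ∎

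## B Omitted Proofs from Section 6

*Proof of Theorem 1.4, lower bound.* Let $J=2^{\lfloor n/2\rfloor-1}$, so that $4J^2\le2^n$. For $m\in[J]$ and $c\in\{J+1,\dots,J+J^2\}$, define $D_{m,c}$ as follows. Draw $a\in[J]$ and $\xi\in\{\pm1,\dots,\pm J\}$ uniformly. Output $(a,ma+c+\xi)$ with label $\mathbf 1[\xi>0]$. These points lie in $[J]\times[4J^2]$, and the halfplane $b>ma+c$ has error zero.

Regard the second coordinate as a residue modulo $4J^2$. For every residue $c$, let
$$(T\phi)(m,c)=\mathbf E_{a,\xi}\big[\mathrm{sign}(\xi)\,\phi(a,ma+c+\xi)\big].$$
Expanding in the second coordinate, as in Lemma 5.4, gives
$$\|T\|\le\max_{|\omega|\le1/2}\ s(\omega)\,\|M_\omega\|,$$
where $M_\omega$ is the kernel $e^{2\pi i\omega am}$ on $[J]\times[J]$ and
$$s(\omega)=\Big|\frac1J\sum_{k=1}^J\sin(2\pi\omega k)\Big|\le\min\Big\{1,\ 2\pi J|\omega|,\ \frac1{2J|\omega|}\Big\}.$$

If $|\omega|\notin[J^{-3/2},J^{-1/2}]$, then $s(\omega)=O(J^{-1/2})$, and we use $\|M_\omega\|\le1$.

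For $|\omega|$ inside this interval, bounding $M_\omega^*M_\omega$ by its largest absolute row sum gives
$$\|M_\omega\|^2\le\max_a\ \mathbf E_{a'}\big|\mathbf E_m\,e^{2\pi i\omega(a-a')m}\big|.$$
Let $\beta=J^{-3/4}$. If $\omega(a-a')$ is more than $\beta$ from every integer, the inner average has modulus at most $1/(2J\beta)=O(J^{-1/4})$. As $a'$ varies, $\omega(a-a')$ comes within $\beta$ of at most $|\omega|J+2$ integers, and does so at most $2\beta/|\omega|+1$ times for each. The fraction of such $a'$ is thus at most
$$2\beta+|\omega|+\frac{4\beta}{|\omega|J}+\frac2J=O(J^{-1/4}).$$

Therefore $\|T\|^2=O(J^{-1/4})$. The intercepts used by the distributions $D_{m,c}$ form a quarter of all residues. Lemma 2.2 then applies with $\rho=4\|T\|^2=O(2^{-n/8})$ and $\gamma=2/5$, which gives CSQ complexity $2^{\Omega(n)}$. ∎
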